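# Sample Complexity of Expected Value Constrained Stochastic Programs over Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to solve an expected value constrained program whose constraint integrand is convex, Lipschitz and bounded. The compact decision set and the deterministic objective may be nonconvex. We introduce a measure $H(\gamma)$ of their nonconvexity at scale $\gamma$, and show that about $\epsilon^{-2}(1+\sup_{\gamma\ge\epsilon}\gamma H(\gamma))$ samples suffice for a proximal sample average approximation (SAA) scheme to reach constraint violation $\epsilon$. No method does better if at least half of the variables range freely over a ball of constant radius and do not enter the objective. Both statements hold up to logarithmic factors in the sample size and the accuracy. Without such variables we prove a weaker general lower bound, and matching bounds for sparse portfolios, integer points in a ball, and low-rank matrices.

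*Key words:* Sample average approximation; Expected value constraint; Minimax sample complexity; Nonconvex decision set; Validation scheme; Rank constraint

## 1 Introduction

Our subject is the problem

$$v(q):=\min_{x\in X}\{f(x):\ g(x):=\mathbb E[G(x,\omega)]\le q\},\tag{1}$$

where $X\subset\mathbb R^k$ is compact and the distribution $P$ of $\omega$ is accessible only through sampling. We set $v(q)=+\infty$ if (1) is infeasible. Often $G(\cdot,\omega)$ is convex, as for linear recourse costs or conditional value-at-risk (CVaR) constraints, while $X$ contains integrality, cardinality or rank restrictions.

The SAA method replaces $g$ by its average $g_N$ over $N$ independent scenarios. Denote the resulting optimal value by $v_N(q)$. Wang and Ahmed [20] showed that the sampled constraint is accurate to within $\epsilon$ when $N$ is of order $\epsilon^{-2}\log|X|$ or $\epsilon^{-2}k\log(1/\epsilon)$. They found such estimates conservative and proposed a Lagrangian validation scheme. Its bounds were loose on a cardinality constrained portfolio problem, possibly because of the duality gap. This raises the question of which property of a nonconvex model determines the sample size.

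We show that the relevant property is how far a distribution of decisions must be reweighted before its mean is nearly a decision. For a compact set $Y$, let $\kappa(Y,\gamma)$ be the least $\kappa$ such that every probability measure $\mu$ on $Y$ admits a probability measure $\nu$ with

$$\nu\le\kappa\mu,\qquad \operatorname{dist}(\bar\nu,Y)\le\gamma .\tag{2}$$

Here $\bar\nu$ is the mean of $\nu$. With $X_t:=\{x\in X:f(x)\le t\}$ for $t\le+\infty$, define

$$H(\gamma):=\sup_{t:\,X_t\neq\emptyset}\log\kappa(X_t,\gamma),\qquad A(\epsilon):=1+\sup_{\epsilon\le\gamma\le1}\gamma H(\gamma).$$

Suppose $X$ lies in the unit ball, $f$ is lower semicontinuous, and $G(\cdot,\omega)$ is convex and 1-Lipschitz with $|G(0,\omega)|\le1$. Let $N^*(\epsilon)$ be the number of samples that the best method needs, in the worst case over $(G,P,q)$, to find $x\in X$ with $f(x)\le v(q)$ and $g(x)\le q+\epsilon$. Write $L=\log(e/\epsilon)$. For small $\epsilon$ we prove

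$$\frac{c\,A(C\epsilon L)}{L^2\epsilon^2}\ \le\ N^*(\epsilon)\ \le\ \frac{C L^5A(c\epsilon/L)}{\epsilon^2},\tag{3}$$

with absolute constants $c,C$. The upper bound holds for every $(X,f)$. The lower bound holds whenever the model has a block of continuous variables as in Assumption (C3) below. Without that block we obtain a similar bound with $\gamma^2H(\gamma)$ in place of $\gamma H(\gamma)$.

For the following sets, which need no such block, we also determine $N^*(\epsilon)$ up to logarithmic factors. The sets are scaled into the unit ball, and the table takes $f$ constant and $\epsilon\le c$. Section 4 allows other objectives.

| Decision set | Order of $N^*(\epsilon)$ |
|---|---|
| At most $s$ of $k\ge 2s$ assets, weights $O(1/s)$, fully invested | $s\log(k/s)/\epsilon^2$ |
| The same, with cash allowed | $s/\epsilon^2$ |
| $\mathbb Z^k$ in a ball of radius $R$, for $k,R\ge2$ and $\epsilon\le c\sqrt k/R$ | $(1+\min\{R^2,k^{3/2}/R\})/\epsilon^2$ |
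| $n\times n$ matrices of rank at most $s\le n/2$ | $\min\{s^2/\epsilon^3,\ s^{3/2}\sqrt n/\epsilon^2\}$ |

Earlier bounds for nonconvex sets rest mainly on uniform convergence [15,17,20], and so depend on the size of $X$. Cheng, Zheng, Molinaro and Basu [7] recently made such bounds sharp for Lipschitz losses on balls and their integer points. In the Euclidean case they allow nonconvex losses. For convex sets and convex losses, dimension-free bounds are known for solutions [18], and Guigues, Juditsky and Nemirovski [14] obtained them for SAA optimal values. Unregularized SAA solutions can still require a sample size proportional to $k$ [6,11]. De Loera et al. [8] bounded sample sizes for chance constraints over a nonconvex set linearly in its Helly number. Condition (2) is a scale-dependent relative of the centerpoints of Basu and Oertel [4], and the means $\bar\nu$ form the zonoid trimmed regions of Koshevoy and Mosler [16]. To our knowledge, neither (3) nor the last three rates in the table have been published before.

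Section 2 proves the convergence of SAA optimal values and the lower bounds. Section 3 gives a scheme that produces solutions and confidence bounds with no duality gap. Section 4 derives the table, and Section 5 concludes.

## 2 Convergence Results

Norms are Euclidean, $\mathbb E_N$ denotes the sample average, and $c,C$ are positive absolute constants that may change between occurrences. Minimizers and subgradients are chosen measurably.

Our probabilistic tool is the following consequence of Bousquet's inequality [5]. For a separable class of functions $\psi$ bounded by $M$ in absolute value and with variances at most $\sigma^2$, the variable $Z=\sup_\psi(\mathbb E_N-\mathbb E)\psi$ satisfies

$$\Pr\{Z>2\mathbb EZ+\sigma\sqrt{2z/N}+3Mz/N\}\le e^{-z}.\tag{4}$$

**Lemma 1.** *Let $\Delta(x,\omega)=a(\omega)+\langle b(\omega),x\rangle$ with $|a|\le3$ and $\|b\|\le2$. For $\tau>0$ and $z\ge1$, put $\eta(\tau,z):=C(N^{-1/2}+\sqrt{\tau z/N}+z/N)$. With probability at least $1-e^{-z}$,*

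$$|(\mathbb E_N-\mathbb E)\psi(\Delta(x,\cdot))|\le\eta(\tau,z)\max\{1,\ \mathbb E|\Delta(x,\cdot)|/\tau\}$$

*for all $\|x\|\le1$ and for both $\psi(t)=t$ and $\psi(t)=[t]_+$.*

**Proof.** Consider the functions $\pm\psi(\theta\Delta(x,\cdot))$ with $\|x\|\le1$, $\theta\in[0,1]$ and $\theta\,\mathbb E|\Delta(x,\cdot)|\le\tau$. They are bounded by 5 and have second moments at most $5\tau$. Since $\theta\Delta$ is the inner product of the bounded vectors $(\theta,\theta x)$ and $(a,b)$, symmetrization and contraction give $\mathbb EZ\le C/\sqrt N$. Apply (4), take the largest admissible $\theta$ for each $x$, and use the positive homogeneity of $\psi$. $\square$

### 2.1 The General Case

We assume the following throughout.

- **(C1)** $X$ is a nonempty compact subset of the unit ball of $\mathbb R^k$, and $f:X\to\mathbb R$ is lower semicontinuous.
- **(C2)** $G$ is measurable in $\omega$, convex and 1-Lipschitz in $x\in\mathbb R^k$, and $|G(0,\omega)|\le1$.

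A convex Lipschitz function on a convex set extends to $\mathbb R^k$ with the same constant, so the domain in (C2) is no restriction.

The least $\kappa$ in (2) exists by weak compactness, and is nonincreasing in $\gamma$. We use two further properties.

- **(K1)** If $Y$ is a union of $m$ closed convex sets, or is covered by $m$ balls of radius $\gamma$ centered in $Y$, then $\kappa(Y,\gamma)\le m$. To see this, condition $\mu$ on the heaviest piece.
- **(K2)** If $U$ is compact and convex, then $\kappa(Y\times U,\gamma)=\kappa(Y,\gamma)$, since the $U$-component of any mean lies in $U$.

By (K1), $H(\gamma)\le\min\{\log|X|,\ k\log(3/\gamma)\}$ for $\gamma\le1$, and $H=0$ if $X$ and $f$ are convex. For a sufficiently large absolute constant $C_0$, set

$$N_0(\epsilon,\beta):=\frac{C_0}{\epsilon^2}\Big(A(\epsilon/8)\log^2\frac e\epsilon+\log\frac2\beta\Big).$$

**Theorem 1.** *Suppose (C1)–(C2) hold, $\epsilon,\beta\in(0,1/2]$, and $N\ge N_0(\epsilon,\beta)$. Then:*

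*(i) for each nonempty $Y=X_t$, $\ \Pr\{\min_Yg_N\le\min_Yg-\epsilon\}\le\beta/2$;*

*(ii) for each $q$, $\ \Pr\{v(q+\epsilon)\le v_N(q)\le v(q-\epsilon)\}\ge1-\beta$.*

For convex problems, [14] uses the tangent of $G$ at an optimal solution, and [6] exploits the small variance of the nonnegative remainder. A single tangent does not suffice here. We construct a chain of tangents by applying (2) to the distribution of the SAA solution itself.

**Proof.** (i) Let $g^*=\min_Yg$, let $\hat x$ minimize $g_N$ over $Y$, and let $\mathcal E_{-1}=\{g_N(\hat x)\le g^*-\epsilon\}$. Suppose that $\Pr(\mathcal E_{-1})>p_{-1}:=\beta/2$.

Put $\gamma_j=2^{-j}$ and choose $J$ with $\epsilon/8<\gamma_J\le\epsilon/4$. For $0\le j\le J$ define

$$\kappa_j=\kappa(Y,\gamma_j),\qquad p_j=\frac{\gamma_j}{8\kappa_j}\,p_{j-1},\qquad \eta_j=\eta\big(20\gamma_j,\log(1/p_j)\big).$$

Write $A=A(\epsilon/8)$ and $z=\log(2/\beta)$. Since $\log\kappa_j\le A/\gamma_j$, we have $\log(1/p_j)\le z+CA/\gamma_j$. Hence, for large $C_0$,

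$$\sum_{j=0}^J\eta_j\le C\Big(J\sqrt{\frac AN}+\sqrt{\frac zN}+\frac{Jz}N+\frac A{\epsilon N}\Big)\le\frac\epsilon8.\tag{5}$$

In particular $\eta_j\le\gamma_j$.

We construct nonrandom points $y_j\in Y$ and events $\mathcal E_j\subseteq\mathcal E_{j-1}$ with $\Pr(\mathcal E_j)\ge p_j$. Let

$$\ell_j(x,\omega)=G(y_j,\omega)+\langle\zeta_j(\omega),x-y_j\rangle\le G(x,\omega),\qquad \zeta_j(\omega)\in\partial G(y_j,\omega).$$

Let $\bar\ell_j(x)$ and $\hat\ell_j(x)$ be its expectation and its sample average. On $\mathcal E_j$ we shall have

$$\bar\ell_j(\hat x)\ge g^*-2\gamma_j,\tag{6}$$

$$\bar\ell_j(\hat x)-\hat\ell_j(\hat x)\le\eta_0+\dots+\eta_j.\tag{7}$$

Given $\mathcal E_{j-1}$, let $\mu$ be the conditional distribution of $\hat x$ on this event. Choose $\nu\le\kappa_j\mu$ and $y_j\in Y$ with $\|\bar\nu-y_j\|\le\gamma_j$. The function $x\mapsto\langle\mathbb E\zeta_j,x-y_j\rangle$ is at most 2 on $Y$ and has $\nu$-mean at least $-\gamma_j$. It is therefore at least $-2\gamma_j$ with $\nu$-probability at least $\gamma_j/4$. As $g(y_j)\ge g^*$, inequality (6) holds on a subset of $\mathcal E_{j-1}$ of probability at least $p_{j-1}\gamma_j/(4\kappa_j)=2p_j$.

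Let $\Delta=\ell_j-\ell_{j-1}$, with $\ell_{-1}=0$. Lemma 1 applies, because $y_j$ and $y_{j-1}$ are nonrandom and $G(0,\omega)-2\le\ell_i(0,\omega)\le G(0,\omega)$ for $i\ge0$. Take $\tau=20\gamma_j$ and failure probability $p_j$. Removing the exceptional event from the subset just found gives $\mathcal E_j$.

To prove (7), it suffices to show that $\mathbb E|\Delta(x,\cdot)|\le20\gamma_j$ at $x=\hat x$. For $j=0$ this holds since $|\Delta|\le4$. For $j\ge1$, use $\ell_j\le G$, $\hat\ell_{j-1}\le g_N$, $g_N(\hat x)\le g^*-\epsilon$, (5), (6) and the induction hypothesis. At $x=\hat x$ they give

$$\mathbb E_N[\Delta]_+\le g_N-\hat\ell_{j-1}\le(g^*-\epsilon)-(g^*-4\gamma_j-\epsilon/8)\le4\gamma_j,$$

$$\mathbb E\Delta=\bar\ell_j-\bar\ell_{j-1}\ge(g^*-2\gamma_j)-(g_N+\epsilon/8)\ge-2\gamma_j.$$

By Lemma 1,

$$\mathbb E|\Delta|=2\mathbb E[\Delta]_+-\mathbb E\Delta\le10\gamma_j+2\eta_j\Big(1+\frac{\mathbb E|\Delta|}{20\gamma_j}\Big)\le12\gamma_j+\frac{\mathbb E|\Delta|}{10}.$$

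Thus $\mathbb E|\Delta|\le20\gamma_j$, which completes the induction.

On the nonempty event $\mathcal E_J$ we now have

$$g_N(\hat x)\ge\hat\ell_J(\hat x)\ge g^*-2\gamma_J-\epsilon/8>g^*-\epsilon.$$

This contradicts $\mathcal E_J\subseteq\mathcal E_{-1}$.

(ii) By Hoeffding's inequality, each fixed $x\in X$ satisfies

$$\Pr\{g_N(x)>g(x)+\epsilon\}\le e^{-N\epsilon^2/8}\le\beta/2.\tag{8}$$

If $v(q-\epsilon)$ is finite, applying (8) to a point attaining it gives the upper bound on $v_N(q)$. If $t<v(q+\epsilon)$, then $g>q+\epsilon$ on $X_t$, so (i) gives $\Pr\{v_N(q)\le t\}\le\beta/2$. Let $t$ increase to $v(q+\epsilon)$. $\square$

### 2.2 Lower Bounds

Call $x\in X$ an *$\epsilon$-solution* if $f(x)\le v(q)$ and $g(x)\le q+\epsilon$. Formally, $N^*(\epsilon)$ is the least $N$ with the following property. For each $G$ satisfying (C2) and each $q$, some possibly randomized rule uses $N$ samples and returns an $\epsilon$-solution with probability at least $3/4$, for every $P$ under which (1) is feasible.

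Our sharp lower bound uses one more assumption.

- **(C3)** $X=Y\times U$, where $Y\subset\mathbb R^n$ is any compact set and $U=\{u\in\mathbb R^d:\|u\|\le1/2\}$ with $d\ge n$. The objective $f$ does not depend on $u$.

The hard instances come from strongly convex functions with many separated minimizers over a nonconvex set. Let $h(z)=\|z\|^2$ for $\|z\|\le2$ and $h(z)=4\|z\|-4$ otherwise. For $0<\gamma\le r\le1$ and $\Lambda\ge1$, an *$(r,\gamma,\Lambda)$-tie of size $m$* in a set $Y$ consists of:

- a 1-Lipschitz affine map $\Pi$ into a Euclidean space, and a convex $\Lambda$-Lipschitz function $\phi$;
- points $x_1,\dots,x_m$ that all minimize $\Phi(x):=\phi(x)+\gamma h(\Pi x/r)$ over $Y$, and whose images $z_j:=\Pi x_j/r$ satisfy $\|z_j\|\le3/2$ and $\|z_i-z_j\|\ge1/\Lambda$ for $i\ne j$.

Given a tie, put $\rho=1/(2\Lambda)$ and

$$\chi_j(z)=\frac{\rho^2}4\Big[1-\frac{\|z-z_j\|^2}{\rho^2}\Big]_+^2 .$$

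The sets $\{\chi_j>0\}$ are disjoint and lie in $\{\|z\|\le2\}$. Each $\chi_j$ has a Lipschitz gradient of norm at most $\rho$, and a Hessian of norm at most 2 almost everywhere. Like Feldman [11], we attach independent noise to many separated points.

**Lemma 2.** *(i) If some $X_t$ has an $(r,\gamma,\Lambda)$-tie of size $m\ge2$, then $N^*(\epsilon)\ge c_\Lambda\,r\gamma\,\epsilon^{-2}\log m$ for $\epsilon\le c_\Lambda\gamma$, where $c_\Lambda>0$ depends only on $\Lambda$.*

*(ii) If $X$ has diameter at least 1, then $N^*(\epsilon)\ge c/\epsilon^2$ for $\epsilon\le c$.*

**Proof.** (i) Let $\omega=(\iota,\xi)$, where $\iota\in\{0,1\}$ equals 1 with probability $\gamma/r$. If $\iota=0$, then $\xi=0$. If $\iota=1$, then $\xi$ consists of $m$ independent signs. Under $P_0$ all signs are fair. Under $P_j$ the $j$th sign has mean $-\theta$ and the others are fair. With $M=\Lambda+8$, define

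$$G(x,\omega)=\frac1M\Big(\phi(x)-\phi(x_1)+\iota\, r\Big(h+\sum_i\xi_i\chi_i\Big)(\Pi x/r)\Big).$$

The function $h+\sum_i\xi_i\chi_i$ is convex, 5-Lipschitz, and at most 3 in absolute value at $z_1$. So (C2) holds. Under $P_j$,

$$Mg(x)=\Phi(x)-\phi(x_1)-\gamma\theta\chi_j(\Pi x/r).$$

Take $\theta=8M\epsilon/(\gamma\rho^2)$, which is at most 1 when $c_\Lambda$ is small. Let $q=(\Phi(x_1)-\phi(x_1))/M-2\epsilon$. Under $P_j$ we have $g(x_j)=q$, so $v(q)\le t$. An $\epsilon$-solution $x$ therefore lies in $X_t$, where $\Phi\ge\Phi(x_1)$. It must then satisfy $\chi_j(\Pi x/r)>0$, and so it identifies $j$.

We have $\mathrm{KL}(P_j\|P_0)\le\gamma\theta^2/r$. Under $P_0$, the probability of identifying $j$, averaged over $j$, is at most $1/m$. Data processing and convexity give

$$N\gamma\theta^2/r\ge\mathrm{kl}(3/4,1/m)\ge\tfrac16\log m,$$

where $\mathrm{kl}$ is the binary relative entropy. This proves (i).

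(ii) Take $a,b\in X$ with $\|a-b\|\ge1$, and let $w$ be the unit vector along $a-b$. Let $G(x,\omega)=\omega\langle w,x-(a+b)/2\rangle$, where $\omega$ is a sign with mean $\pm4\epsilon$, and let $q=-2\epsilon$. Both instances are feasible, and an $\epsilon$-solution reveals the sign of the mean. Conclude as in (i) with $m=2$. $\square$

To find ties, we use a finite form of duality for barycentric transport costs (cf. [13]).

**Lemma 3.** *Let $\mu$ be a probability measure on a finite set $Y$, and let $\vartheta:Y\to\mathbb R$. There are a convex 1-Lipschitz function $\phi$ and a random pair $(x,x')\in Y\times Y$ such that $x\sim\mu$, the point $x'$ almost surely minimizes $\phi+\vartheta$ over $Y$, and*

$$\mathbb E\big\|\mathbb E[x\mid x']-x'\big\|+\mathbb E\vartheta(x')\le\mathbb E\vartheta(x).\tag{9}$$

**Proof.** Consider

$$\sum_{x,y\in Y}\pi(x,y)\big(\langle u_y,y-x\rangle+\vartheta(y)\big).$$

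Minimize this over distributions $\pi$ with first marginal $\mu$, and maximize it over vectors with $\|u_y\|\le1$. Let $(\pi,u)$ be a saddle point and let $(x,x')\sim\pi$. The saddle value is the left side of (9), so comparison with the diagonal coupling proves (9).

Put $\phi(x)=\max_{y\in Y}\{\langle u_y,x-y\rangle-\vartheta(y)\}$. Then $\phi+\vartheta\ge0$ on $Y$. By optimality of $\pi$, the maximum defining $\phi(x)$ is attained at $y$ whenever $\pi(x,y)>0$.

Let $\Pr\{x'=y\}>0$ and $\bar x=\mathbb E[x\mid x'=y]$. Optimality of $u$ gives $\langle u_y,y-\bar x\rangle=\|y-\bar x\|$. By Jensen's inequality, $\phi(\bar x)\le-\|y-\bar x\|-\vartheta(y)$. Since $\phi$ is 1-Lipschitz, $\phi(y)+\vartheta(y)\le0$. $\square$

**Lemma 4.** *Let $Y$ be a compact subset of the unit ball, $0<\gamma\le1/2$ and $J=\lceil\log_2(1/\gamma)\rceil$. Suppose $\kappa:=\kappa(Y,(2J+2)\gamma)>4^J$. Then, for some $r\in[\gamma,1]$, the set $Y$ has an $(r,\gamma,2)$-tie of size at least $\kappa^{1/(2J)}$, in which $\Pi$ is a translation and $\phi$ is 1-Lipschitz.*

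**Proof.** Let $m=\lceil\kappa^{1/J}/2\rceil$. Then $m\ge\kappa^{1/(2J)}$ and $(2m-2)^J<\kappa$. Let $Y'\subseteq Y$ be a finite $\tau$-net with $\tau\le\gamma$. Moving each point of $Y$ to a nearest net point shows that $\kappa(Y',(2J+1)\gamma)\ge\kappa$.

Suppose $Y'$ has no tie of size $m$ of the stated kind with $r\in\{1,\tfrac12,\dots,2^{1-J}\}$. Let $\mu_0$ be any probability measure on $Y'$, and put $a_0=0$. We construct measures $\mu_i$ on $Y'$ supported within distance $r_i=2^{-i}$ of points $a_i$.

For $i<J$, apply Lemma 3 to $\mu_i$ with $\vartheta(x)=\gamma h((x-a_i)/r_i)$. The right side of (9) is at most $\gamma$. So, with probability at least $1/2$,

$$\|\mathbb E[x\mid x']-x'\|\le2\gamma\quad\text{and}\quad\|x'-a_i\|\le\sqrt2\,r_i.\tag{10}$$

The values of $x'$ satisfying (10) do not include $m$ points at mutual distance at least $r_i/2$, since those would form a tie. Hence they are covered by $m-1$ balls of radius $r_i/2$ centered in $Y'$. For one such ball, with center $a_{i+1}$, the event that (10) holds and $x'$ lies in the ball has probability at least $1/(2m-2)$. Let $\mu_{i+1}$ be the distribution of $x'$ conditional on this event.

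Given a probability measure $\nu'\le K\mu_{i+1}$, mix the conditional distributions of $x$ given $x'$ according to $\nu'$. The result is a probability measure $\nu\le(2m-2)K\mu_i$ with $\|\bar\nu-\bar\nu'\|\le2\gamma$.

The mean of $\mu_J$ is within $\gamma$ of $a_J\in Y'$. Working backwards from $\mu_J$ gives $\nu\le(2m-2)^J\mu_0$ with $\operatorname{dist}(\bar\nu,Y')\le(2J+1)\gamma$. As $\mu_0$ was arbitrary, this contradicts $(2m-2)^J<\kappa$.

Thus every such net has a tie of size $m$, with center in the unit ball. Normalize $\phi(0)=0$ and let $\tau\to0$. Along a subsequence, $r$ is constant, the centers and the $m$ points converge, and $\phi$ converges locally uniformly. The limit is a tie in $Y$. $\square$

Continuous variables turn a tie at any scale $r$ into one at constant scale.

**Lemma 5.** *Let $Y\subset\mathbb R^n$ have a tie of size $m\ge2$ as in Lemma 4, and let $U$ be as in (C3). Then $Y\times U$ has a $(1/2,\,2^{-11}\gamma,\,6)$-tie of size at least $\max\{2,m^{1/6}\}$.*

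**Proof.** A volume bound gives $m\le7^n$. The unit sphere of $\mathbb R^d$ contains $\max\{2,2^{d-1}\}\ge7^{n/6}$ points at mutual distance at least $1/2$. We can therefore keep at least $\max\{2,m^{1/6}\}$ of the tied points $x_j$ and assign them such unit vectors $w_j$. For $\|w\|\le1$ define

$$\Theta(z,w)=h(z)+2^{-10}\|w\|^2-\tfrac18\sum_j\chi_j(z)\langle w_j,w\rangle .$$

Here $\rho=1/4$ and $\max\chi_j=1/64$. Minimizing over $w$ shows that $\Theta(z,w)\ge h(z)-2^{-10}$, with equality at each $(z_j,w_j)$. Thus the points $(x_j,w_j/2)$ all minimize

$$\Phi'(y,u):=\phi(y)+\gamma\,\Theta(\Pi y/r,\,2u)$$

over $Y\times U$.

The function $\Theta-2^{-11}\|w\|^2$ has a Lipschitz gradient. Where some $\chi_j$ is positive, its second derivative in direction $(\dot z,\dot w)$ is at least

$$\tfrac74\|\dot z\|^2-\tfrac1{16}\|\dot z\|\|\dot w\|+2^{-10}\|\dot w\|^2\ge0 .$$

Elsewhere it equals $h(z)+2^{-11}\|w\|^2$. It is therefore convex. Consequently $\Phi'-2^{-11}\gamma h(2u)$ is convex on $\mathbb R^n\times U$, and it is 6-Lipschitz there because $\gamma\le r\le1$. This gives the tie, with the affine map $(y,u)\mapsto u$. $\square$

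**Theorem 2.** *Suppose (C1) holds, $\epsilon\le c$, and $L=\log(e/\epsilon)$.*

*(i) For every $\gamma_0\in[C\epsilon L,1]$, $\ N^*(\epsilon)\ge c\,(\gamma_0^2H(\gamma_0)-C)/(L^3\epsilon^2)$.*

*(ii) If (C3) also holds, then $N^*(\epsilon)\ge c\,A(C\epsilon L)/(L^2\epsilon^2)$.*

**Proof.** Fix $\gamma_0\in[C\epsilon L,1]$ and choose $t$ with $\log\kappa(X_t,\gamma_0)\ge H(\gamma_0)/2$. Put $\gamma=c_1\gamma_0/\log(e/\gamma_0)$, with $J$ as in Lemma 4. For a small absolute $c_1$ we have $(2J+2)\gamma\le\gamma_0$ and $J\le C\log(e/\gamma_0)\le CL$. Also $\gamma\ge c_1\gamma_0/L$, so the condition on $\epsilon$ in Lemma 2 holds.

If $\kappa(X_t,\gamma_0)\le4^J$, then $\gamma_0H(\gamma_0)\le C$ and (i) is trivial. Otherwise Lemma 4 gives a tie with $r\ge\gamma$ and $\log m\ge cH(\gamma_0)/L$, and Lemma 2(i) proves (i).

Under (C3), $X_t=Y_t\times U$ for some $Y_t\subseteq Y$. In the second case above, (K2) lets us apply Lemma 4 to $Y_t$. Lemmas 5 and 2(i) then give

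$$N^*(\epsilon)\ge c\,\gamma_0H(\gamma_0)/(L^2\epsilon^2).$$

Lemma 2(ii) covers the first case and the constant term of $A$. Taking the supremum over $\gamma_0$ proves (ii). $\square$

Assumption (C3) cannot simply be dropped. Let $Y$ be the sphere of radius $\gamma\le1/2$ in $\mathbb R^n$, with $f=0$ and $\epsilon\le c\gamma$. For $X=Y$, uniform convergence [7] gives $N^*(\epsilon)\le C\gamma^2n/\epsilon^2$. But $Y$ has a $(\gamma,\gamma,2)$-tie of size at least $2^{n/2}$ with $\phi=0$, so $X=Y\times U$ needs $c\gamma n/\epsilon^2$ samples. Both models have the same $H$.

### 2.3 CVaR Constrained Problems

As in [20], the constraint $\mathrm{CVaR}_\alpha[G(x,\omega)]\le q$ can be written as

$$\mathbb E\big[a+(1-\alpha)^{-1}[G(x,\omega)-a]_+\big]\le q$$

with an extra variable $a$. Under (C2) we may restrict $a$ to $[-2,2]$. The integrand is jointly convex, and its Lipschitz constant and its value at the origin are $O(1/(1-\alpha))$. By (K2), the extra variable does not change $H$. After rescaling, the sample sizes of Theorems 1 and 3 therefore apply with $\epsilon$ replaced by $c(1-\alpha)\epsilon$.

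## 3 Validation Scheme

Theorem 1(ii) makes $v_N(q+\epsilon)$ a lower confidence bound for $v(q)$ with no duality gap. The SAA solution itself may still violate the constraint substantially, even for convex $X$ [11]. We repair it by proximal steps with increasing weights, a device used for convex sets in [1,12].

**Step 0:** Given $\epsilon,\beta\in(0,1/2]$, set $T=\lceil\log_2(16/\epsilon^2)\rceil$, $\delta=\epsilon/(64T)$ and $N=\lceil N_0(\delta,\beta/(T+1))\rceil$.

**Step 1:** *Lower bound.* Solve the SAA problem with $N$ scenarios and right-hand side $q+\delta$. If it is infeasible, stop. Otherwise let $\hat t$ be its optimal value and $x_0$ an optimal solution.

**Step 2:** *Repair.* For $i=0,\dots,T-1$, draw $N$ new scenarios, set $\lambda_i=2^i\epsilon/16$, and choose

$$x_{i+1}\in\operatorname{Argmin}\{g_N(x)+\lambda_i\|x-x_i\|^2:\ x\in X,\ f(x)\le\hat t\}.$$

**Step 3:** Return $\hat t$ and $x_T$.

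The usual stability argument for proximal steps is unavailable on a nonconvex set. Instead, for $Y=X_t$ we track

$$\Psi_\lambda(a):=\min_{y\in Y}\{g(y)+\lambda\|y-a\|^2\}.$$

We use Asplund's observation [2] that $\lambda\|a\|^2-\Psi_\lambda(a)$ is convex for any $Y$.

**Lemma 6.** *Fix $Y=X_t$, $a\in Y$, $\lambda>0$ and $N\ge N_0(\delta,\beta)$. Let $\hat x$ minimize $g_N(x)+\lambda\|x-a\|^2$ over $Y$. With probability at least $1-\beta$,*

$$\Psi_{2\lambda}(\hat x)\le\Psi_\lambda(a)+16\delta .$$

**Proof.** Define the nonrandom function

$$F(x)=\max_{y\in Y,\ \|y-a\|\le2/\lambda}\Big\{\lambda\|x-a\|^2-\lambda\|x-y\|^2-\tfrac12g(y)\Big\}+2\big[\|x-a\|-1/\lambda\big]_+ .$$

Each term of the maximum is affine in $x$ with slope at most 4. So $F$ is convex and 6-Lipschitz.

We claim that $g+F\ge\Psi_\lambda(a)/2$ on $Y$. Let $x\in Y$ and $D=\|x-a\|$. If $D\le2/\lambda$, the choice $y=x$ gives $g(x)+F(x)\ge g(x)/2+\lambda D^2\ge\Psi_\lambda(a)/2$. Otherwise the choice $y=a$ gives

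$$g(x)+F(x)\ge g(a)-D-g(a)/2+2D-2/\lambda\ge g(a)/2\ge\Psi_\lambda(a)/2 .$$

Apply Theorem 1(i) to the integrand $(G+F-F(0))/7$, and apply (8) to a point attaining $\Psi_\lambda(a)$. With probability at least $1-\beta$,

$$g_N(\hat x)+F(\hat x)\ge\tfrac12\Psi_\lambda(a)-7\delta,\qquad g_N(\hat x)+\lambda\|\hat x-a\|^2\le\Psi_\lambda(a)+\delta .$$

Comparing $\hat x$ with $a$ shows that $\|\hat x-a\|\le1/\lambda$. Hence $F(\hat x)\le\lambda\|\hat x-a\|^2-\frac12\Psi_{2\lambda}(\hat x)$. Combining this with the two displayed inequalities proves the lemma. $\square$

**Theorem 3.** *Suppose (C1)–(C2) hold, (1) is feasible, and $\epsilon,\beta\in(0,1/2]$. With probability at least $1-\beta$, the scheme returns an $\epsilon$-solution $x_T$ and a bound satisfying $v(q+\epsilon)\le\hat t\le v(q)$. With $L=\log(e/\epsilon)$, it uses at most*

$$CL^3\epsilon^{-2}\big(L^2A(c\epsilon/L)+\log(1/\beta)\big)$$

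*samples.*

**Proof.** Apply Theorem 1(ii) to Step 1. Apply Lemma 6 to each iteration of Step 2, conditionally on the earlier samples. All $T+1$ conclusions hold with probability at least $1-\beta$.

On this event $v(q+2\delta)\le\hat t\le v(q)$. Thus $f(x_T)\le v(q)$, and $Y=X_{\hat t}$ contains a point with $g\le q+2\delta$. Since $Y$ has diameter at most 2, we get $\Psi_{\lambda_0}(x_0)\le q+2\delta+\epsilon/4$.

The Lipschitz property gives $g(x)\le\Psi_\lambda(x)+1/(4\lambda)$, and $\lambda_T=2^T\epsilon/16\ge1/\epsilon$. Therefore

$$g(x_T)\le\Psi_{\lambda_0}(x_0)+16T\delta+\epsilon/4\le q+\epsilon .$$

The total number of samples is $(T+1)N$. $\square$

Theorems 2 and 3 establish (3). If exact feasibility is required and $v(q-\epsilon)<\infty$, run the scheme with right-hand side $q-\epsilon$ to get $x_T$, and run Step 1 with $q$ to get $\hat t$. With probability at least $1-2\beta$, the point $x_T$ is feasible for (1), and $[\hat t,f(x_T)]$ contains $v(q)$ and has length at most $v(q-\epsilon)-v(q+\epsilon)$.

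## 4 Applications

The notation $\tilde\Theta$ hides powers of $\log(1/\epsilon)$, and in Section 4.3 also of $\log(es)$. All rates are worst cases over integrands satisfying (C2).

Every tie below has $r=1$, an absolute constant $\Lambda$, and $\|\Pi x\|\le1$ on $X$, so $h$ is the squared norm. We use the Gilbert–Varshamov bound: over an alphabet of size $a\ge2$, there are at least $\max\{2,a^{cn}\}$ words of length $n$ at mutual Hamming distance at least $n/4$.

### 4.1 Portfolio Selection

The next lemma adapts the sunflower argument of Erdős and Rado [10].

**Lemma 7.** *Let $Y$ be a compact subset of the unit ball whose points have at most $s$ nonzero coordinates. If $Y$ is closed under setting coordinates to zero, then $\kappa(Y,\gamma)\le(6/\gamma)^{4s}$ for $\gamma\le1$.*

**Proof.** Let $\delta=\gamma/3$ and $\tau=\delta/\sqrt s$. Round the coordinates of $x\in Y$ toward zero to multiples of $\tau$, obtaining $x^\flat$ with $\|x-x^\flat\|\le\delta$. For $z\in\tau\mathbb Z^k$, let $E_z$ be the event that $x^\flat$ agrees with $z$ on the support of $z$.

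Given $\mu$, choose $z$ with the largest support among those satisfying

$$\mu(E_z)\ge\prod_{i:\,z_i\ne0}\frac{\delta^2\tau^2}{4z_i^2}.$$

The zero vector qualifies, and every qualifying $z$ has $\|z\|\le1$ and at most $s$ nonzero coordinates. Let $\nu=\mu(\cdot\mid E_z)$.

If $z_i=0$, maximality gives $\nu\{x_i^\flat\ne0\}\le\sum_{a\in\mathbb Z\setminus\{0\}}\delta^2/(4a^2)\le\delta^2$. By the Cauchy–Schwarz inequality,

$$\|\mathbb E_\nu x^\flat-z\|^2\le\delta^2\,\mathbb E_\nu\|x^\flat\|^2\le\delta^2 .$$

Moreover, $z$ is within $\delta$ of $Y$: take any $x\in E_z$ and zero its coordinates outside the support of $z$. Hence $\operatorname{dist}(\bar\nu,Y)\le3\delta$. Finally, using $t\le e^t$,

$$\frac1{\mu(E_z)}\le\prod_{i:\,z_i\ne0}\frac{4sz_i^2}{\delta^4}\le\Big(\frac{4e}{\delta^4}\Big)^s\le\Big(\frac6\gamma\Big)^{4s}.\qquad\square$$

Consider portfolios holding at most $s$ of $k\ge2s$ assets. Each weight lies in $\{0\}\cup[l,u]$, where $0<l\le1/s\le u\le5/s$. The position limits in [20] have this form with $s=20$. Let $X^=$ and $X^\le$ consist of the portfolios with total weight exactly 1 and at most 1, respectively. Both are scaled by $\sqrt{s/5}$ so that (C1) holds.

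**Proposition 1.** *Let $\epsilon\le c$.*

*(i) For $X^=$ and convex $f$, $\ N^*(\epsilon)=\tilde\Theta(s\log(k/s)/\epsilon^2)$.*

*(ii) For $X^\le$ and any $f$ that does not increase when a weight is set to zero, $\ N^*(\epsilon)=\tilde\Theta(s/\epsilon^2)$.*

**Proof.** (i) Each $X_t$ is a union of at most $(ek/s)^s$ convex sets, so (K1) and Theorem 3 give the upper bound. The function $\|x\|^2$ is minimized over $X^=$ by the equally weighted portfolios with $s$ assets. Form $s$ groups of $\lfloor k/s\rfloor$ assets, and choose one asset per group according to a Gilbert–Varshamov code. This gives a tie with $\gamma=1$ and $\log m\ge cs\log(k/s)$. Apply Lemma 2.

(ii) Lemma 7 gives $A\le Cs$. For the lower bound, let $a$ be the scaled vector with weight $1/s$ on each of the first $2s$ assets. The function $\|x-a\|^2$ is minimized over $X^\le$ by every portfolio with weight $1/s$ on $s$ of these assets. The same construction gives $\log m\ge cs$. $\square$

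Part (ii) covers, for example, minimizing holding costs or the number of holdings. In that case, allowing cash removes all dependence on the number of available assets.

### 4.2 Integer Programs

**Proposition 2.** *Let $k,R\ge2$, $X=R^{-1}\{z\in\mathbb Z^k:\|z\|\le R\}$, and $f(x)=\sum_ib_i|x_i|$ with $b\ge0$. For $\epsilon\le c\min\{1,\sqrt k/R\}$,*

$$N^*(\epsilon)=\tilde\Theta\Big(\frac{1+\min\{R^2,\ k^{3/2}/R\}}{\epsilon^2}\Big).$$

**Proof.** Lemma 7 gives $A\le CR^2$. Rounding a point of $\operatorname{conv}X_t$ toward zero gives a point of $X_t$, so $H(\gamma)=0$ for $\gamma\ge\sqrt k/R$. At smaller scales use $H(\gamma)\le k\log(3/\gamma)$. Theorem 3 now gives the upper bound.

For the lower bound, let $n=\lfloor\min\{k,R^2\}/2\rfloor$ and $M=\lfloor R/\sqrt{2n}\rfloor$. Denote the first $2n$ coordinates of $Rx$ by $(y,u)\in\mathbb R^n\times\mathbb R^n$, and put

$$\Phi(x)=\frac1{8R\sqrt n}\sum_{i=1}^n\Big(\Big|y_i-\frac{u_i}M\Big|+\frac{u_i^2}{M^2}-\frac{u_i}M\Big).$$

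Each summand is nonnegative when $y_i$ is an integer. The function vanishes at the points $R^{-1}(\sigma,M\sigma,0)\in X$ with $\sigma\in\{0,1\}^n$.

The quadratic part of $\Phi$ is $\gamma\|u/R\|^2$ with $\sqrt n/(4R)\le\gamma\le\sqrt n/R$, and the remainder is convex and 1-Lipschitz in $x$. Restricting $\sigma$ to a Gilbert–Varshamov code gives a tie with $\Pi x=u/R$ and $\log m\ge cn$. The two parts of Lemma 2 yield $N^*(\epsilon)\ge c(1+n^{3/2}/R)/\epsilon^2$. $\square$

For minimizing Lipschitz losses that need not be convex, the corresponding numerator is of order $R^2\log(ek/R^2)$ when $R^2\le k$, and of order $k$ otherwise [7]. With convex losses, the numerator peaks at $R=\sqrt k$ and is bounded once $R\ge k^{3/2}$.

### 4.3 Rank Constrained Programs

**Proposition 3.** *Let $X$ be the set of $n\times n$ matrices of rank at most $s$ and Frobenius norm at most 1, where $1\le s\le n/2$. Let $f$ be a nondecreasing function of the rank. For $\epsilon\le c$,*

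$$N^*(\epsilon)=\tilde\Theta\Big(\min\Big\{\frac{s^2}{\epsilon^3},\ \frac{s^{3/2}\sqrt n}{\epsilon^2}\Big\}\Big).$$

**Proof.** The upper bound follows from Theorem 3 once we show that

$$H(\gamma)\le C\min\{sn,\ s^2/\gamma^2\}\log(es/\gamma).\tag{11}$$

Each $X_t$ has the same form as $X$ with a rank bound at most $s$, so it suffices to treat $X$. Use the singular value decomposition to write $x=VW^\top$ with $V,W\in\mathbb R^{n\times s}$. We can arrange that $w=(V,W)$ satisfies $\|w\|^2=2\|x\|_*\le2\sqrt s=:\rho^2$, where $\|\cdot\|_*$ is the nuclear norm. Covering the factors and applying (K1) gives the first bound in (11).

For the second bound we reduce correlations by conditioning (cf. [3,9]). Let $x\sim\mu$ and $\lambda=\gamma^2/s^{3/2}$. Suppose $w$ has total variance $S$, and variance greater than $\lambda$ in some direction. Cut space perpendicular to that direction into slabs of width $\sqrt\lambda$. The variance in that direction within a slab is at most $\lambda/4$, so the mean conditional total variance is at most $S-3\lambda/4$.

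The slabs with conditional total variance at most $S-\lambda/2$ therefore have total probability at least $\lambda/(4\rho^2)$. At most $2\rho/\sqrt\lambda+2$ slabs are occupied, so one of these has probability at least $c(\gamma/s)^3$. Condition on it and repeat.

After at most $2\rho^2/\lambda=4s^2/\gamma^2$ steps we reach a measure $\nu$ under which every directional variance of $w$ is at most $\lambda$. Its density relative to $\mu$ is at most $\exp(Cs^2\gamma^{-2}\log(es/\gamma))$. With bars denoting $\nu$-means,

$$\bar\nu=\bar V\bar W^\top+D,\qquad D=\mathbb E_\nu(V-\bar V)(W-\bar W)^\top .$$

We have $\|D\|_*\le\rho^2/2=\sqrt s$. Summing covariances over the $s$ columns gives $\|D\|_{\rm op}\le s\lambda$. Hence $\|D\|^2\le\|D\|_*\|D\|_{\rm op}\le\gamma^2$. The best rank-$s$ approximation of $\bar\nu$ thus lies in $X$ and is within $\gamma$ of $\bar\nu$. This proves (11).

For the lower bound, let $2s\le p\le n$ and $\gamma=\sqrt{s/p}$. On $X$ we have $\sum_{i\le p}x_{ii}\le\sqrt s\,\|x\|$, so

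$$\Phi(x):=\gamma\|x\|^2-\frac2{\sqrt p}\sum_{i\le p}x_{ii}\ \ge\ \gamma(\|x\|^2-2\|x\|)\ \ge\ -\gamma .$$

Equality holds at $Q/\sqrt s$ for every orthogonal projector $Q$ onto an $s$-dimensional subspace of the first $p$ coordinates. By Szarek's entropy estimate for the Grassmannian [19], there are at least $\max\{2,e^{csp}\}$ such projectors at mutual Frobenius distance at least $c\sqrt s$.

The linear part of $\Phi$ is 2-Lipschitz, so Lemma 2 gives $N^*(\epsilon)\ge cs^{3/2}\sqrt p/\epsilon^2$ whenever $\epsilon\le c\sqrt{s/p}$. Take $p=\min\{n,\lfloor c's/\epsilon^2\rfloor\}$ for a small absolute constant $c'$. $\square$

For rank one, covering $X$ gives a sample size of order $n/\epsilon^2$. The true order, up to logarithms, is $\min\{\epsilon^{-3},\sqrt n\,\epsilon^{-2}\}$, which stays bounded as $n$ grows.

## 5 Conclusions

For bounded convex Lipschitz constraint integrands, we have bounded the sample complexity of (1) by the quantity $A(\epsilon)/\epsilon^2$, which depends on the nonconvexity of the model and not on its size. Up to logarithmic factors in the sample size and the accuracy, the bound is optimal for every model satisfying (C3) and for the families of Section 4. The scheme attaining it uses $O(\log(1/\epsilon))$ SAA problems and yields confidence bounds with no duality gap.

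These results concern the number of samples, and the SAA subproblems must still be solved globally. For a general set without continuous variables, we have not closed the gap between $\gamma^2H(\gamma)$ and $\gamma H(\gamma)$. The example after Theorem 2 shows that $H$ alone cannot determine the answer for all models.
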